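# Short proofs of Liao's bounds for random-ray search and the molecular cluster problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two propositions behind Liao's global optimization algorithm. The first says that, in an n-dimensional ball, a point with uniform direction and independent uniform distance from the center hits any Borel set with at least 1/n of the probability that a uniform point does. The constant improves for sets near the center. We prove this by one union bound, with no integration. The second says that the Lennard-Jones energy of N atoms, one of them fixed at the origin, attains its minimum, and that every global minimizer has norm at most $(N-1)^{3/2}$. We obtain both of its assertions from one compression of the cluster. The constants are the original ones.

**Key words.** global optimization, random search, union bound, Lennard-Jones cluster.

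## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Liao [7] attacks it by starting a local minimizer from random points on random rays. That paper labels no statement a theorem, but proves two propositions. We regard Proposition 2.1 as the main result: it compares this sampling with uniform sampling and controls the expected number of iterations. Proposition 3.1 supplies a search radius for Lennard-Jones clusters. We prove both in full and keep their numbers.

The proof of Proposition 2.1 in [7] writes both probabilities as integrals in polar coordinates. It compares them using the Jacobian $r^{n-1}$ and the relation between the volume of a ball and the area of its boundary. We know of no other earlier proof. Our idea is to place n points on the same random ray. The farthest one is uniform in the ball, so the proposition becomes a union bound. The radius law of a uniform point is standard (see, for example, Cook [4]), and its realization as the largest of n uniform numbers is folklore. We claim only their use in this proof.

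Two kinds of argument are known for results like Proposition 3.1. The first prevents a minimizing sequence from splitting into distant pieces, using strict binding inequalities proved by induction on the number of atoms (see Blanc and Lewin [2, Section 1.2]). It gives no explicit radius.

The second moves part of the cluster across an empty slab, and is the closest to ours. Liao [7] finds a slab by the pigeonhole principle, makes a small shift, and checks that both the energy and the norm fall. Cañizo and Patacchini [3, Theorem 4.1 and Lemma 4.2], for a class of locally integrable potentials, minimize in an arbitrary ball and use a shift to bound the diameter independently of that ball. Kuznetsov and Sahinidis [5], whose work we know through Lecomte [6], combine the absence of empty layers with energy estimates to obtain sharper diameter bounds. The idea of shortening a gap thus belongs to earlier work. Our simplification is to shorten all long gaps at once to length exactly one, which sends every configuration into a single compact set.

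Section 2 treats the sampling inequality and the iteration count, section 3 treats clusters, and section 4 compares the proofs with their predecessors.

## 2 The model search

Let $n\ge1$ and $R>0$, and let $B(0,R)$ be the closed Euclidean ball in $\mathbb R^n$. Write $\sigma$ for the uniform distribution on the unit sphere. Thus $\sigma(C)$ is the fraction of the unit ball's volume occupied by the cone $\{r\theta: 0<r\le1,\ \theta\in C\}$. Given a local minimization routine LOCMIN, the search in [7] repeats the following step with fresh random variables.

**Trial with center $c$ and radius $R$**

(1). Draw $d$ with distribution $\sigma$ and, independently, $U$ uniform on $(0,1)$.

(2). Run LOCMIN from $c+RUd$, and keep the output if it improves on the best point so far.

For a Borel set $A$, put

$$P_0(A)=\frac{\operatorname{vol}(A\cap B(0,R))}{\operatorname{vol}(B(0,R))},\qquad P_1(A)=\Pr(RUd\in A).$$

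We use the uniqueness theorem for measures: two probability measures that agree on a family closed under finite intersections agree on the σ-algebra it generates [1, Theorem 3.3].

**Proposition 2.1** *If $0<\rho\le1$ and $A\subset B(0,\rho R)$ is a Borel set, then*

$$P_1(A)\ge n^{-1}\rho^{1-n}P_0(A).$$

*In particular, $P_1(A)\ge P_0(A)/n$ for every Borel set $A$.*

**Proof.** Draw one direction $d$ and $n$ uniform numbers $U_1,\dots,U_n\in(0,1)$, all independent. Let $Y$ be the farthest from the origin of the points $RU_1d,\dots,RU_nd$.

For $0<t\le1$ and a Borel set $C$ of directions, $Y$ lies in the sector $\{r\theta:0<r\le tR,\ \theta\in C\}$ exactly when $d\in C$ and every $U_i\le t$. This has probability $t^n\sigma(C)$, which by scaling is the sector's share of the volume of $B(0,R)$. Sectors are closed under finite intersections and generate the Borel sets of the punctured ball, so $Y$ has distribution $P_0$.

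If $Y\in A$, then one of the $n$ points lies in $A$ and the others lie in $B(0,\rho R)$. By the union bound and independence,

$$P_0(A)\le\sum_{i=1}^n\Pr\big(RU_id\in A,\ \ U_j\le\rho\text{ for all }j\ne i\big)=n\rho^{n-1}P_1(A).$$

For the last assertion, apply this to $A\cap B(0,R)$ with $\rho=1$. □

The proof explains the constant: there are $n$ choices of the farthest point, and each other point contributes a factor $\rho$. The constant is best possible, because for the shell $sR<\|x\|\le\rho R$ the ratio $P_0/P_1=(\rho^n-s^n)/(\rho-s)$ tends to $n\rho^{n-1}$ as $s\uparrow\rho$. The inequality extends to a Lebesgue measurable set by passing to a Borel subset of equal volume.

### 2.1 The expected number of iterations

Assume that LOCMIN is measurable. Let $A_{opt}\subset B(0,R)$ be a Borel set of positive volume from which it returns a global minimizer of (1). With center $0$ and radius $R$, the trials are independent. The mean wait for a starting point in $A_{opt}$ is therefore

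$$1/P_1(A_{opt})\le n/P_0(A_{opt}).$$

Algorithm 2 of [7] instead uses radius $2R$ and moves the center to the best point found. Its analysis implicitly needs the centers to stay in $B(0,R)$, so we state this as a hypothesis.

**Corollary 2.2** *Let $A_{opt}$ be as above and put $q=P_0(A_{opt})/(n2^n)$. Suppose that each trial has radius $2R$ and a center in $B(0,R)$ determined by the earlier trials. If $T$ is the index of the first trial starting in $A_{opt}$, then $\mathbb E\,T\le1/q$.*

**Proof.** For any center $c\in B(0,R)$, the set $A_{opt}-c$ lies in $B(0,2R)$ and occupies the fraction $2^{-n}P_0(A_{opt})$ of it. By Proposition 2.1 with radius $2R$, each trial starts in $A_{opt}$ with probability at least $q$, conditionally on the past. Hence

$$\mathbb E\,T=\sum_{k\ge0}\Pr(T>k)\le\sum_{k\ge0}(1-q)^k=1/q. \qquad □$$

This is the usual geometric estimate for random search (see, for example, Noonan and Zhigljavsky [8, Section 2.3]). Every iteration uses at least one trial, so it implies the bound $q^{-2}$ on the expected number of iterations given in [7].

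## 3 The molecular cluster problem

Let $N\ge2$ and $m=N-1$. A configuration consists of atoms $x_1=0$ and $x_2,\dots,x_N\in\mathbb R^3$, and we identify it with $x=(x_2,\dots,x_N)\in\mathbb R^{3m}$. Its energy is

$$f(x)=\sum_{i<j}h(\|x_i-x_j\|),\qquad h(z)=z^{-12}-2z^{-6}=(1-z^{-6})^2-1, \tag{2}$$

with $h(0)=+\infty$. The function $h$ is strictly increasing on $[1,\infty)$. The function $f$ is continuous with values in $(-\infty,+\infty]$, and is finite when the atoms are distinct.

**Proposition 3.1** *The energy (2), with $x_1=0$, attains its minimum. Every global minimizer satisfies $\|x_j\|\le N-1$ for all $j$, and hence $\|x\|\le(N-1)\sqrt{N-1}$.*

**Proof.** Given a unit vector $u$, list the atoms in order of their heights $u^Tx_i$, breaking ties arbitrarily. To *compress along $u$*, replace each of the $m$ gaps $g$ between consecutive heights by $\min(g,1)$, moving atoms only parallel to $u$ and keeping $x_1=0$. All heights then lie in $[-m,m]$.

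If no shortened gap lies between two atoms, their distance is unchanged. Otherwise their distance decreases but stays at least $1$, since a shortened gap still has length $1$. So compression never raises $f$, and it strictly lowers a finite value of $f$ whenever some gap exceeds $1$.

Compressing along the three coordinate axes in turn takes any configuration into the compact cube $[-m,m]^{3m}$. A minimizer of $f$ on this cube is therefore a global minimizer.

A global minimizer has finite energy, so it has no gap exceeding $1$ in any direction. Thus $u^Tx_j\le m$ for every unit vector $u$, that is, $\|x_j\|\le m$. Summing the squares over $j=2,\dots,N$ gives $\|x\|^2\le m^3$. □

The same radius contains every stationary point of finite energy, by the infinitesimal form of the shift in [7]. Suppose that some gap along $u$ exceeds $1$, and move all atoms above it with velocity $-u$. With $r_{ij}=\|x_i-x_j\|$, the derivative of the energy is

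$$-\sum_{i\text{ below},\ j\text{ above}}h'(r_{ij})\,\frac{u^T(x_j-x_i)}{r_{ij}}<0,$$

because $h'>0$ on $(1,\infty)$. A stationary point therefore has no such gap, and the last step of the proof applies to it. Consequently, the centers in Corollary 2.2 lie in $B(0,R)$ with $R=(N-1)^{3/2}$ whenever they are exact stationary points of (2).

## 4 Concluding remarks

The proof of Proposition 2.1 needs no polar integration formula, Jacobian, density or area of a sphere. Its geometric input is that dilation by $t$ multiplies volume by $t^n$, and its only estimate is the union bound.

For Proposition 3.1, the underlying geometry is that of [3] and [7], and the gain is a shorter deduction. There is no search for an empty slab, no small parameter, no check that the norm decreases, and no family of auxiliary problems on larger balls. Unlike [2], the proof also needs no induction or analysis of escaping atoms. We have kept Liao's radius and do not recover the sharper diameter bounds of [5] and [6].
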